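\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Evaluation complexity of Bellman equations]{A derivative-free method with nearly optimal evaluation complexity for Bellman equations with dense Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear systems $x=\Phi(r+\gamma Px)$, where $\Phi$ is a known convex, monotone and translation equivariant map, such as the maximum in a Bellman equation, and $P$ is an unknown stochastic matrix. Only exact values of $r+\gamma Px$ are available, and no sparsity is assumed. Let $H=1/(1-\gamma)$. The fixed point iteration needs order $H$ evaluations. We construct sparse Jacobian models from random directions shared by all rows, and obtain a randomized algorithm that needs $\sqrt H$ evaluations up to logarithmic factors. We also prove that every randomized algorithm needs $\Omega(\sqrt H/\log^{3/2}H)$ evaluations on some Bellman equation of size polynomial in $H$. Hence the optimal exponent of $H$ is $1/2$.
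\end{abstract}

\maketitle

\section{Introduction}
Bellman equations are the basic nonlinear systems of stochastic control and reinforcement learning. In this paper, we consider the zero-residual least squares problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \frac12\norm{F(x)}^2,\qquad F(x)=x-\Phi(G(x)),\qquad G(x)=r+\gamma Px .
\end{equation}
The outer map $\Phi:\R^m\to\R^n$ and the number $\gamma$ are known. The inner map $G$ is a black box whose Jacobian $\gamma P$ is unavailable. An \emph{evaluation} returns the exact vector $G(x)$ at a chosen point $x$. We make the following assumption throughout.

\begin{assumption}\label{assp}
(i) $P\in\R^{m\times n}$ is nonnegative with unit row sums, $r\in[0,1]^m$, and $\gamma=1-1/H$ with $H\ge4$.

(ii) The rows are partitioned into known nonempty groups $\mathcal A_1,\ldots,\mathcal A_n$, and $\Phi^{(i)}(z)$ depends only on the components of $z$ in $\mathcal A_i$. Each $\Phi^{(i)}$ is convex and nondecreasing, with $\Phi^{(i)}(0)=0$ and $\Phi^{(i)}(z+t\one)=\Phi^{(i)}(z)+t$ for all $t\in\R$.
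\end{assumption}

The choice $\Phi^{(i)}(z)=\max_{a\in\mathcal A_i}z^{(a)}$ gives a general discounted Markov decision problem \cite{Put}. Its log-mean-exp smoothing gives a smooth $F$. Since $\Phi\circ G$ is a $\gamma$-contraction in the maximum norm, $F$ has a unique zero $x^*\in[0,H]^n$, and
\begin{equation}\label{eq:errorbound}
\tfrac12\norm{F(x)}_\infty\le\norm{x-x^*}_\infty\le H\norm{F(x)}_\infty .
\end{equation}

Sparse Jacobians can be found from few evaluations. Curtis et al.\ \cite{CPR} showed this for a known pattern, and Musco and Ramesh \cite{MR} determined the cost of each pattern, up to a logarithmic factor, when transposed products are also available. Feng et al.\ \cite{FWF} treated unknown patterns. They recover all rows of a Jacobian with $s$-sparse rows from the same $O(s\log(n/s))$ random directions, and use the resulting models in a Levenberg-Marquardt method. Their work is our starting point. We ask how much sparse models built from shared directions can save when the Jacobian is not sparse at all.

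For dense Jacobians the answer depends on the structure. Derezi\'nski et al.\ \cite{DEM} proved that a linear system can require $\Omega(n)$ forward products even if its matrix is orthogonal. Jambulapati et al.\ \cite{JSS} showed that polylogarithmically many products give a spectral approximation of a symmetric graph Laplacian. For \eqref{eq:problem}, the fixed point iteration, or value iteration, reaches accuracy $\varepsilon$ in $O(H\log(H/\varepsilon))$ evaluations. Goyal and Grand-Cl\'ement \cite{GG} asked whether it can be accelerated like the gradient method, and obtained the factor $\sqrt H$ for linear problems with a reversible chain. In general, order $H$ is unavoidable for methods that move in the span of the earlier residuals \cite{GG,LR}.

The closest earlier work assumes that the rows of $P$ can also be sampled. Azar et al.\ \cite{AMK} and Sidford et al.\ \cite{SWWYY} bounded the sampling error through the total variance along a policy. Jin et al.\ \cite{JKSW1} introduced truncated steps, and halved the error with one exact product and about $H^2$ samples per row. The same authors \cite{JKSW2} showed how to reuse samples across subproblems with a shorter horizon $h$. This trades about $H/h$ products against about $h^2$ samples per row, and the two counts balance at $H^{2/3}$.

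In this paper, we determine the evaluation complexity of \eqref{eq:problem} up to logarithmic factors. With probability at least $1-\delta$, our algorithm finds $x$ with $\norm{x-x^*}_\infty\le\varepsilon$ using
\[
O\Big(\sqrt H\,\log^7\frac{mH}{\varepsilon\delta}\Big)
\]
evaluations (Theorem \ref{thm:upper}). Conversely, on problems with $m\le H^{17}$, every randomized algorithm needs $\Omega(\sqrt H/\log^{3/2}H)$ evaluations in the worst case, even to reduce $\norm{F}_\infty$ from $1$ to $1/5$ (Theorem \ref{thm:lower}). The lower bound allows arbitrary adaptive real queries and unlimited computation. The upper bound uses the values of $G$, not only those of $F$, and its logarithmic factors are not optimized.

First, we construct the models and present the algorithm in Section \ref{sec:alg}. The truncation and the reuse of samples come from \cite{JKSW1,JKSW2}, the random rounding from \cite{SZ}, and the dyadic summation from \cite{DNPR}. Second, we analyze the models in Section \ref{sec:models}, using a variant of the samplers of \cite{AKO,JW}. Third, we prove the upper bound in Section \ref{sec:conv}. The new step is Lemma \ref{lm:halving}, which lowers the number of samples per row from about $h^2$ to about $h$. It allows arbitrary dependence between rows, which is essential because all rows see the same directions. Finally, we prove the lower bound in Section \ref{sec:lower}.

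Notations: $x^{(i)}$ is the $i$-th component of $x$, $P_a$ is the $a$-th row of $P$, $e_i$ is a coordinate vector, and $\one$ is the vector of ones. $\norm{\cdot}$ is the Euclidean norm. Inequalities, squares, maxima and minima of vectors are componentwise. All implied constants are absolute.

\section{Derivative-free algorithm for Bellman equations}\label{sec:alg}
In this section, we construct sparse models of $P$ and then give an algorithm based on them. After $r=G(0)$ has been evaluated, each product $Pv$ costs one evaluation.

Fix $\varepsilon,\delta\in(0,1)$ and a power of two $h$ with $2\le h\le H$. With a sufficiently large absolute constant $c_0$, set
\begin{equation}\label{eq:parameters}
L=\Big\lceil c_0\ln\frac{mH}{\varepsilon\delta}\Big\rceil,\quad \beta=1-\frac1h,\quad K=\log_2(2h),\quad \eta=\frac1{200K},\quad M=\frac{5L}{\eta^2}.
\end{equation}

A \emph{trial} is the following experiment. For each $j=1,\ldots,n$, create a Poisson number of points with mean one, and give them the label $j$. Each point $\omega$, with label $j(\omega)$, receives a uniform number $\rho_\omega\in(0,1)$ and $L$ uniform signs. All choices are independent. For a function $f$ on the points, let
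\[
v(f)=\sum_\omega \frac{f(\omega)}{\rho_\omega}\,e_{j(\omega)} .
\]
We evaluate $Pv(f)$ for $f=1$, for $f$ equal to the $l$-th sign ($l=1,\ldots,L$), and for $f$ equal to the $l$-th binary digit of the label. Denote the values seen by a given row by $Y_0$, $Y_l$ and $Y_l'$, respectively. The row \emph{accepts} the trial if
\begin{equation}\label{eq:accept}
Y_0\ge2\quad\text{and}\quad |Y_l|\ge0.9\,Y_0,\qquad l=1,\ldots,L .
\end{equation}
It then outputs the index whose $l$-th digit is one exactly when $Y_l'>Y_0/2$.

To build a \emph{model $\widehat P$ of size $N$}, we run $440NL$ independent trials and let $\widehat P_a$ be the empirical distribution of the first $N$ outputs of row $a$. Missing or invalid outputs are replaced by $1$. The rows of $\widehat P$ are $N$-sparse, and the cost is $O(NL^2)$ evaluations.

The models are used to solve subproblems with the shorter horizon $h$:
\begin{equation}\label{eq:sub}
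u=T_c(u):=\Phi(c+\beta Pu),\qquad c\in\R^m .
\end{equation}
We generate iterates $u_0\ge u_1\ge\cdots\ge u_{2h}$ whose components decrease by at most $\sigma$ per step. For $0\le t\le2h$, call a level $k\in\{0,\ldots,K-1\}$ \emph{active} if the coefficient of $2^k$ in the binary expansion of $t$ is one. For an active level, put
\begin{equation}\label{eq:dyadic}
I_k(t)=[t',t'+2^k],\qquad t'=2^{k+1}\lfloor t/2^{k+1}\rfloor .
\end{equation}
For $t<2h$ these intervals tile $[0,t]$. Let $\mathcal I$ be the set of all such intervals. Those of each level have total length $h$.

Each $I=[t',t'']\in\mathcal I$ has its own model $\widehat P_I$ of size $M|I|$, where $|I|=t''-t'$. For $d=d_I:=u_{t''}-u_{t'}$, we estimate $Pd$ from above by
\begin{equation}\label{eq:U}
U_I^{(a)}=(\widehat P_I)_a\,d+\frac{\eta}{|I|\sigma}\,(\widehat P_I)_a\big(d-d^{(i)}\one\big)^2+\eta\sigma,\qquad a\in\mathcal A_i .
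\end{equation}

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Halving the error in the subproblem \eqref{eq:sub}.}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $c\in\R^m$, $u_0\in\R^n$, $R>0$, and models $\widehat P_I$, $I\in\mathcal I$.
\STATE Set $\sigma=R/h$ and evaluate $Pu_0$.
\FOR{$t=0,\ldots,2h-1$}
\STATE If $t>0$, compute $U_I$ by \eqref{eq:U} for the interval $I\in\mathcal I$ that ends at $t$.
\STATE Set $q_t=c+\beta Pu_0+\beta\sum_{k\text{ active}}U_{I_k(t)}$.
\STATE Set $u_{t+1}=\min\{u_t,\max\{u_t-\sigma\one,\Phi(q_t)\}\}$.
\ENDFOR
\STATE Return $u_{2h}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:inner} makes only one evaluation. The complete method builds its models once and reuses them in every outer iteration.

\begin{algorithm}[H]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Derivative-free algorithm for problem \eqref{eq:problem}.}\label{alg:outer}
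\begin{algorithmic}[1]
\REQUIRE $x_0=0$, $\zeta=\varepsilon/(2H)$, $\bar k=\lceil (H/h)\ln(2H/\varepsilon)\rceil$.
\STATE Build independent models $\widehat P_{l,I}$ of size $M|I|$ for $l=1,\ldots,L$ and $I\in\mathcal I$.
\FOR{$k=0,\ldots,\bar k-1$}
\STATE Evaluate $c=r+(\gamma-\beta)Px_k$ and set $u=H\one$.
\STATE For $l=1,\ldots,L$, replace $u$ by the output of Algorithm \ref{alg:inner} with $u_0=u$, $R=2^{1-l}H$ and the models $\widehat P_{l,I}$.
\STATE Draw $\tau_k$ uniformly from $[0,1]$. Obtain $x_{k+1}$ by rounding each component of $u$ down to the grid $\zeta(\mathbb Z+\tau_k)$ and projecting it onto $[0,H]$.
\ENDFOR
\STATE Return $x_{\bar k}$.
\end{algorithmic}
\end{algorithm}

\section{Probabilistically accurate Jacobian models}\label{sec:models}
A sparse model need not be close to a dense $P$ in the maximum operator norm. In this section, we show that it is nevertheless accurate on any fixed vector.

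\begin{definition}
A random matrix $\widehat P$ is an \emph{ideal model of size $N$} if each row $\widehat P_a$ is the empirical distribution of $N$ independent samples from $P_a$. Different rows may be dependent.
\end{definition}

\begin{theorem}\label{thm:sampler}
Let $N\ge L$. The model of size $N$ constructed in Section \ref{sec:alg} can be coupled with an ideal model so that they differ with probability at most $m\big(440NL(2/3)^L+e^{-L/4}\big)$.
\end{theorem}

\begin{proof}
Fix a row $a$ and a trial. Give the point $\omega$ the weight $y_\omega=P_{a,j(\omega)}/\rho_\omega$, so that $P_av(f)=\sum_\omega f(\omega)y_\omega$. Call $\omega$ heavy if $y_\omega\ge1$. The pairs $(j(\omega),1/y_\omega)$ of the heavy points form a Poisson process on $\{1,\ldots,n\}\times(0,1]$. Its intensity is the product of $P_a$ and Lebesgue measure, and it is independent of the other points. Hence, given all weights and signs, the labels of the heavy points are independent samples from $P_a$.

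The test \eqref{eq:accept} depends only on weights and signs. Define the ideal output of an accepted trial as the label of the point of largest weight if that point is heavy, and as an auxiliary independent sample from $P_a$ otherwise. Given which trials are accepted, the ideal outputs are independent samples from $P_a$. The first $N$ of them, completed by auxiliary samples if necessary, define an ideal model.

If the trial is accepted and some weight exceeds $Y_0/2$, then that point is heavy and its label is decoded correctly. If no weight exceeds $Y_0/2$, then $\sum_\omega y_\omega^2\le Y_0^2/2$. By Chebyshev's inequality, each sign test is then passed with probability at most $0.5/0.81<2/3$. So a trial is accepted with an output different from the ideal one with probability at most $(2/3)^L$.

It remains to count the accepted trials. The total weight of the points that are not heavy has mean $\sum_jP_{aj}\ln(1/P_{aj})\le\ln n\le L$, so it is at most $2L$ with probability at least $1/2$. Independently, with probability $e^{-1}/(40L)$, there is exactly one heavy point and its weight is at least $40L$. These two events imply \eqref{eq:accept}, since $38/42>0.9$. Thus each trial is accepted with probability at least $1/(220L)$. By the Chernoff bound, fewer than $N$ trials are accepted with probability at most $e^{-N/4}$. A union bound over trials and rows completes the proof.
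\end{proof}

For $a\in\mathcal A_i$, define $\Gamma_a(d)=P_a(d-d^{(i)}\one)^2$.

\begin{lemma}\label{lm:estimate}
Let $b=|I|\sigma$ and $-b\one\le d\le0$. If $\widehat P_I$ is an ideal model of size $M|I|$ that is independent of $d$, then for each row $a$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:accurate}
0\le U_I^{(a)}-P_ad\le2\eta\big(\Gamma_a(d)/b+\sigma\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $a\in\mathcal A_i$, $N=M|I|$ and $\Gamma=\Gamma_a(d)$. For a sample $j$ from $P_a$, put $Z=d^{(j)}-d^{(i)}$ and $X=Z+\eta Z^2/b$. Then $|X|\le2|Z|\le2b$ and $\E X^2\le4\Gamma$. If $\bar X$ is the mean over the $N$ samples, then
\[
U_I^{(a)}-P_ad=\eta(\Gamma/b+\sigma)+\bar X-\E X .
\]
By Bernstein's inequality and \eqref{eq:parameters}, with probability at least $1-2e^{-L}$,
\[
|\bar X-\E X|\le\sqrt{\frac{8\Gamma L}{N}}+\frac{3bL}{N}\le\frac{\eta\Gamma}{b}+\frac{5bL}{\eta N}=\eta(\Gamma/b+\sigma).\qedhere
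\]
\end{proof}

\section{Global convergence and evaluation complexity}\label{sec:conv}
In this section, we show that Algorithm \ref{alg:inner} halves the error, and then bound the cost of Algorithm \ref{alg:outer}.

Let $u^*$ be the solution of \eqref{eq:sub}. We call $u$ a \emph{supersolution} if $u\ge T_c(u)$. Since $T_c$ is a monotone contraction, every supersolution satisfies $u\ge u^*$.

The error allowed by \eqref{eq:accurate} can be much larger than the step length $\sigma$. We use convexity to write its large part as the drift of a small correction to the iterates.

\begin{lemma}\label{lm:halving}
Suppose that $u_0$ is a supersolution with $\norm{u_0-u^*}_\infty\le R$, and that \eqref{eq:accurate} holds with $d=d_I$ for all $I\in\mathcal I$ and all rows. Then $u_{2h}$ is a supersolution with $\norm{u_{2h}-u^*}_\infty\le R/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:accurate}, $q_t\ge c+\beta Pu_t$, so $\Phi(q_t)\ge T_c(u_t)$. If $u_t$ is a supersolution, then $u_{t+1}\ge T_c(u_t)\ge T_c(u_{t+1})$. Hence all iterates are supersolutions.

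We first define the correction. If level $k$ is active at time $t$, take $t'$ from \eqref{eq:dyadic}, write $b_k=2^k\sigma$, and set
\[
\psi_{k,t}=d_{I_k(t)}^{\,2}/b_k-2(u_{t'}-u_t).
\]
Otherwise set $\psi_{k,t}=0$. Since $|d_{I_k(t)}|\le b_k\one$ and $|d_{I_k(t)}|\le u_{t'}-u_t\le2b_k\one$, we have $-4b_k\one\le\psi_{k,t}\le0$. Level $k$ has $h/2^k$ periods of activity. In each of them, $\psi_{k,t}$ jumps by at most $4b_k$ at either end and varies by at most $2b_k$ in between. Therefore $\Psi_t=\sum_{k<K}\psi_{k,t}$ satisfies
\begin{equation}\label{eq:Psi}
\Psi_t\le0,\qquad \Psi_0=\Psi_{2h}=0,\qquad \sum_{t<2h}\norm{\Psi_{t+1}-\Psi_t}_\infty\le10KR .
\end{equation}
Put $\theta=2\eta/(1-4\eta K)=1/(98K)$ and $w_t=u_t+\theta\Psi_t$. We claim that
\begin{equation}\label{eq:claim}
u_{t+1}+\theta\Psi_t\le\max\{w_t-\sigma\one,\ T_c(w_t)+7\theta K\sigma\one\}.
\end{equation}

Fix $t$ and a component $i$. If $\Phi^{(i)}(q_t)<u_t^{(i)}-\sigma$, then the left side of \eqref{eq:claim} equals $w_t^{(i)}-\sigma$. So suppose that
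\begin{equation}\label{eq:move}
\Phi^{(i)}(q_t)\ge u_t^{(i)}-\sigma,\qquad\text{and hence}\qquad u_{t+1}^{(i)}\le\Phi^{(i)}(q_t).
\end{equation}
Let $\lambda$ be a subgradient of $\Phi^{(i)}$ at $q_t$. By Assumption \ref{assp}, it is a probability vector supported on $\mathcal A_i$. Define $p=P^T\lambda$ and
\[
A(y)=\Phi^{(i)}(q_t)+\lambda^T(c+\beta Py-q_t),\qquad s(y)=y^{(i)}-A(y).
\]
Convexity gives $A(y)\le T_c(y)^{(i)}$ for all $y$. In particular, $s$ is nonnegative at every iterate.

Let $k$ be active, with $I_k(t)=[t',t'']$ and $d=u_{t''}-u_{t'}$. Since $d\le0$,
\[
(p-e_i)^Td\le\beta p^Td-d^{(i)}=s(u_{t'})-s(u_{t''})\le s(u_{t'}).
\]
This, together with $0\le-d^{(i)}\le b_k$, yields
\begin{equation}\label{eq:ito}
\begin{aligned}
\sum_a\lambda^{(a)}\Gamma_a(d)&=(p-e_i)^Td^2-2d^{(i)}(p-e_i)^Td\\
&\le(p-e_i)^Td^2+2b_k\,s(u_{t'}).
\end{aligned}
\end{equation}
The vector $y=u_{t'}-u_t$ satisfies $0\le y\le2h\sigma\one$, so
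\[
s(u_{t'})=s(u_t)-(p-e_i)^Ty+p^Ty/h\le s(u_t)-(p-e_i)^Ty+2\sigma .
\]
Substituting this into \eqref{eq:ito} gives
\begin{equation}\label{eq:variance}
\frac1{b_k}\sum_a\lambda^{(a)}\Gamma_a(d)\le(p-e_i)^T\psi_{k,t}+2s(u_t)+4\sigma .
\end{equation}

Now consider the model error $\Delta=\lambda^T(q_t-c-\beta Pu_t)=\Phi^{(i)}(q_t)-A(u_t)$. By \eqref{eq:move}, $s(u_t)\le\Delta+\sigma$. Summing \eqref{eq:accurate} and \eqref{eq:variance} over the active levels, we obtain
\[
\Delta\le2\eta\big[(p-e_i)^T\Psi_t+K(2s(u_t)+5\sigma)\big]\le2\eta\big[(p-e_i)^T\Psi_t+7K\sigma\big]+4\eta K\Delta .
\]
Thus $\Delta\le\theta(p-e_i)^T\Psi_t+7\theta K\sigma$. Since $p^T\Psi_t\le\beta p^T\Psi_t$,
\[
u_{t+1}^{(i)}+\theta\Psi_t^{(i)}\le A(u_t)+\Delta+\theta\Psi_t^{(i)}\le A(w_t)+7\theta K\sigma .
\]
This proves \eqref{eq:claim}.

Finally, let $E_t=\norm{\max\{w_t-u^*,0\}}_\infty$ and $\varphi(E)=\max\{\beta E,E-\sigma\}$. Since $T_c(w_t)\le u^*+\beta E_t\one$, it follows from \eqref{eq:claim} that
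\[
E_{t+1}\le\varphi(E_t)+7\theta K\sigma+\theta\norm{\Psi_{t+1}-\Psi_t}_\infty .
\]
The function $\varphi$ is nondecreasing and $1$-Lipschitz, and it equals $\beta E$ on $[0,R]$. Hence, by \eqref{eq:Psi} and $E_0\le R$,
\[
E_{2h}\le\beta^{2h}R+24\theta KR\le(e^{-2}+24/98)R<R/2 .
\]
Since $w_{2h}=u_{2h}\ge u^*$, the lemma follows.
\end{proof}

We can now prove the upper bound. The rounding in Algorithm \ref{alg:outer} is what permits the reuse of the models.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{assp} holds. With probability at least $1-\delta$, Algorithm \ref{alg:outer} returns $x$ with $\norm{x-x^*}_\infty\le\varepsilon$. It uses $O(hL^7)$ nonadaptive evaluations to build the models and $O(HL^2/h)$ further evaluations. In particular, for $\sqrt H\le h<2\sqrt H$ the total is
\[
O\Big(\sqrt H\,\log^7\frac{mH}{\varepsilon\delta}\Big).
\]
\end{theorem}

\begin{proof}
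The models have total size $LhKM=O(hL^5)$, so they cost $O(hL^7)$ evaluations. Each of the $\bar k=O(HL/h)$ outer iterations uses $L+1$ evaluations.

For $x\in[0,H]^n$, let $S(x)$ be the solution of \eqref{eq:sub} with $c=r+(\gamma-\beta)Px$. Since $\gamma-\beta=1/h-1/H\ge0$, we have $0\le c\le(H/h)\one$. Thus $H\one$ is a supersolution and $S(x)\in[0,H]^n$. Moreover $S(x^*)=x^*$, and
\[
\norm{S(x)-x^*}_\infty\le\frac{\gamma-\beta}{1-\beta}\norm{x-x^*}_\infty=\Big(1-\frac hH\Big)\norm{x-x^*}_\infty .
\]
Define a reference sequence by $\bar x_0=0$, with $\bar x_{k+1}$ obtained by applying the rounding of Step 5 to $S(\bar x_k)$. It depends only on the shifts $\tau_k$, so it is independent of the models. It satisfies
\[
\norm{\bar x_{\bar k}-x^*}_\infty\le He^{-\bar kh/H}+\zeta H/h\le\varepsilon .
\]
It suffices to show that $x_k=\bar x_k$ for all $k$ with probability at least $1-\delta$.

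By Theorem \ref{thm:sampler}, couple the models with independent ideal models. For each $k$, consider Steps 3 and 4 run from $\bar x_k$ with the ideal models. In this run, the vector $d_I$ to which $\widehat P_{l,I}$ is applied is computed before that model is first used. So it is independent of the model, and it always lies between $-|I|\sigma\one$ and $0$. By Lemma \ref{lm:estimate}, \eqref{eq:accurate} holds throughout all $\bar k$ runs except with probability at most $4\bar kLhm\,e^{-L}$. In that case, Lemma \ref{lm:halving} shows that the $k$-th run ends within $2^{-L}H$ of $S(\bar x_k)$.

The shift $\tau_k$ is independent of $S(\bar x_k)$. Hence, except with probability at most $2\bar kn2^{-L}H/\zeta$, no component of any $S(\bar x_k)$ is within $2^{-L}H$ of the corresponding grid. Outside these exceptional events and the failure of the coupling, induction gives $x_k=\bar x_k$ for all $k$. The total exceptional probability is at most $(mHL/\varepsilon)^{O(1)}e^{-L/4}$, which is less than $\delta$ when $c_0$ is large enough.
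\end{proof}

\begin{remark}
The loop of Algorithm \ref{alg:outer} uses $O(mHL^6)$ arithmetic operations and $O(HL^2)$ applications of the known map $\Phi$. If $P$ is given explicitly, we can sample ideal models directly and take $h>H/2$. A Markov decision problem is then solved with $(\mathrm{nnz}(P)+mH)L^{O(1)}$ operations, where $\mathrm{nnz}(P)$ is the number of nonzero entries. The corresponding bound in \cite{JKSW1} has $mH^2$ in place of $mH$.
\end{remark}

\section{A nearly matching lower bound}\label{sec:lower}
In this section, we show that the exponent $1/2$ cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that the following holds for every sufficiently large integer $H$. For every randomized algorithm that makes at most $c_1\sqrt H/\ln^{3/2}H$ evaluations, there is a problem satisfying Assumption \ref{assp}, with $\Phi^{(i)}(z)=\max_{a\in\mathcal A_i}z^{(a)}$ and $n\le m\le H^{17}$, on which its output $x$ satisfies
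\[
\P\big(\norm{x-x^*}_\infty\le H/5\big)<1/2 .
\]
The same holds for the smooth functions $\Phi^{(i)}(z)=\tau\ln\big(|\mathcal A_i|^{-1}\sum_{a\in\mathcal A_i}e^{z^{(a)}/\tau}\big)$ with $\tau=1/(100\ln m)$.
\end{theorem}

Our problems have $\norm{F(0)}_\infty=1$. By \eqref{eq:errorbound}, the bound also applies to the task of reaching $\norm{F(x)}_\infty\le1/5$.

The construction hides a path in a network of switches. The setting of a switch affects only a small part of two rows, and the remainder of those rows is noisy. A direction designed for one switch reveals its setting, but the supports overlap so much that a few directions cannot serve most switches. The algorithm is therefore forced to follow the path. Gaussian noise was used against adaptive sensing in \cite{PW}, and the last step is a pointer chasing argument in the tradition of \cite{NW}.

Let $Q=\lfloor c_1\sqrt H/\ln^{3/2}H\rfloor$ and
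\begin{gather*}
w=\lceil12\log_2H\rceil,\qquad W=2^w,\qquad D=(Q+1)w^2,\\
\nu^2=\frac1{100\ln H},\qquad g=\Big\lceil\frac{544Q}{\nu^2}\Big\rceil,\qquad \alpha=\frac{1-1/H}{(g+1)H^2}.
\end{gather*}
We choose $c_1$ so small that $32gD\le H$. Below, $o(1)$ refers to $H\to\infty$.

\emph{The network.} Divide the layers $t=1,\ldots,D$ into \emph{stages} of $w$ consecutive layers, and the stages into $Q+1$ \emph{blocks} of $w$ consecutive stages. In a layer of the $l$-th stage of a block, a \emph{switch} is a pair $e=\{e^0,e^1\}\subset\{0,1\}^w$ of strings that differ only in position $l$, where $e^c$ has the digit $c$. Switches of different layers are distinct objects. Each has an independent uniform bit $b_e$. Let $\pi_t$ be the permutation of $\{0,1\}^w$ that maps $e^c$ to $e^{c\oplus b_e}$ for every switch $e$ of layer $t$. The \emph{hidden path} is
\[
z_0=0,\qquad z_t=\pi_t(z_{t-1}),\qquad t=1,\ldots,D .
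\]
Since $\pi_t$ is an involution, also $z_{t-1}=\pi_t(z_t)$.

Independently for each switch, choose uniformly a triple of disjoint sets $S_e,E_e^0,E_e^1\subset\{1,\ldots,H^7\}$ of sizes $gH^2,H^2,H^2$. Their union $C_e$ has at most $H^3$ elements. We call the collection of all triples the \emph{design}.

\emph{The problem.} We refer to variables as states and to rows as actions. There are a sink, \emph{nodes} $(t,z)$ with $0\le t\le D$ and $z\in\{0,1\}^w$, and \emph{relays} $(t,c,j)$ with $1\le t\le D$, $c\in\{0,1\}$ and $1\le j\le H^7$. The actions are as follows.
\begin{enumerate}
\item[(a)] The node $(0,0)$ returns to itself with reward $1$. All other entries of $r$ are zero. The sink and the other nodes $(0,z)$ move to the sink.
\item[(b)] A relay $(t,c,j)$ can move to the sink. For each switch $e$ of layer $t$, it can also move to $(t,e^c)$ if $j\in S_e$, and to $(t-1,e^{c'})$ if $j\in E_e^{c'}$.
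\item[(c)] A node $(t,e^c)$, where $e$ is a switch of layer $t\ge1$, has one action. It moves to $(t,c,j)$ with probability $\alpha(1+\nu\xi_{e,c,j})$ for $j\in S_e$, and with probability $\alpha$ for $j\in E_e^{c\oplus b_e}$. The remaining mass goes to the sink. The $\xi_{e,c,j}$ are independent standard Gaussian variables.
\end{enumerate}
The number of rows is at most $1+(D+1)W+2DH^7+DWH^3\le H^{17}$.

We first show that the solution identifies the end of the hidden path.

\begin{lemma}\label{lm:values}
With probability $1-o(1)$, the matrix $P$ is stochastic, the component of $x^*$ at $(D,z_D)$ is at least $3H/4$, and its component at every other node $(D,z)$ is at most $H/4$.
\end{lemma}

\begin{proof}
The sink receives the mass $1/H-\alpha\nu\sum_{j\in S_e}\xi_{e,c,j}$ in (c), and the random term has standard deviation at most $\nu/H$. A standard Gaussian variable exceeds $1/\nu$ in absolute value with probability at most $2H^{-50}$. So, with probability $1-o(1)$, all relay probabilities in (c) lie in $[0,2\alpha]$ and all sink probabilities in (c) lie in $[0,2/H]$.

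For distinct switches, $\P(|C_e\cap C_{e'}|\ge26)\le(H^6/H^7)^{26}$. There are at most $DW^2\le4H^{25}$ pairs in a common layer. So we may also assume that their intersections have at most $25$ elements.

Start at $(D,z_D)$, and at each relay use the move belonging to the switch just left. This process follows the hidden path backwards unless it falls into the sink. Each visit to a node leads to the next layer with probability $\alpha H^2\ge1/(2g)$. Hence the expected number of visits before reaching $(0,0)$ or the sink is at most $2gD$. Each visit loses at most $2/H$ to the sink and $2/H$ to discounting. The value at $(0,0)$ is $H$, so the value at $(D,z_D)$ is at least $H(1-8gD/H)\ge3H/4$.

Call a state good if it is a node $(t,z_t)$ or a relay with a move to such a node. If $e$ is the switch of layer $t$ containing $z_t$, then every good relay $(t,c,j)$ has $j\in C_e$. Hence a node of another switch moves to a good state with probability at most $50\alpha$. Now consider the node $(t,e^c)$ with $e^c\ne z_t$. A relay $(t,c,j)$ is then good only if $j\in E_e^{c'}$, where $e^{c'}=z_{t-1}$. Since $c'\ne c\oplus b_e$, this node puts no mass on good relays. The remaining states that are not good have no move to a good state. Therefore the largest value $v$ at a state that is not good satisfies $v\le\gamma(50\alpha H+v)$. This gives $v\le50\alpha H^2\le50\le H/4$.
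\end{proof}

Next we describe what evaluations reveal. For a triple $(S,E^0,E^1)$, let $\chi$ be the indicator vector of $E^0$ minus that of $E^1$. Let $\norm{y}_S$ be the Euclidean norm of the restriction of $y$ to $S$.

\begin{definition}
A subspace $V\subset\R^{H^7}$ \emph{exposes} the triple, or a switch that has this triple, if $(\chi^Ty)^2>\nu^2\norm{y}_S^2/8$ for some $y\in V$.
\end{definition}

\begin{lemma}\label{lm:exposed}
A fixed subspace $V$ of dimension at most $2Q$ exposes a uniformly random triple with probability at most $1/4$.
\end{lemma}

\begin{proof}
Condition on $C=S\cup E^0\cup E^1$. Let $\Pi$ be the orthogonal projector of $\R^C$ onto the restriction of $V$ to $C$, and let $\ell=\sum_{j\in E^0\cup E^1}\Pi_{jj}$. Since $\Pi$ has trace at most $2Q$, we have $\E\ell\le4Q/g$. Given $E^0\cup E^1$, the vector $\chi$ is a uniform balanced sign vector on this set, with covariance at most twice the identity. Hence $\E\chi^T\Pi\chi\le8Q/g$.

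For $y\in V$, the part of $\norm{y}_C^2$ on $E^0\cup E^1$ is at most $\ell\norm{y}_C^2$. If $\ell\le1/2$, it follows that
\[
(\chi^Ty)^2\le\chi^T\Pi\chi\,\norm{y}_C^2\le2\chi^T\Pi\chi\,\norm{y}_S^2 .
\]
So exposure requires $\ell>1/2$ or $\chi^T\Pi\chi>\nu^2/16$. By Markov's inequality, its probability is at most $8Q/g+128Q/(g\nu^2)\le1/4$.
\end{proof}

Give the algorithm the design and fix its random seed. We run it for exactly $Q$ evaluations on the random problem, without conditioning on the event of Lemma \ref{lm:values}, and define it arbitrarily on answers that no valid problem produces. Since $P\one=\one$, we may assume that every query vanishes at the sink.

For a query $x$, let $x^{t,c}\in\R^{H^7}$ be its part on the relays $(t,c,\cdot)$. Let $V_t$ be the span of the vectors $x^{t,0},x^{t,1}$ over the queries chosen so far. A switch of layer $t$ is \emph{exposed} once $V_t$ exposes it. In addition, \emph{mark} each switch with probability $1/4$, independently of the design, the bits and the other marks. A switch is \emph{known} if it is marked or exposed.

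\begin{lemma}\label{lm:simulation}
Without changing the joint law of the design, the bits and the answers, we can generate the answers so that the first $k$ of them depend only on the design, the marks, auxiliary randomness independent of the bits, and the bits of the switches known when the $k$-th query has been chosen.
\end{lemma}

\begin{proof}
Only the rows in (c) are not determined by the design. For a switch $e$ of layer $t$ and a pair $y=(y^0,y^1)$ of vectors in $\R^{H^7}$, put
\begin{gather*}
|y|^2=\norm{y^0}_{S_e}^2+\norm{y^1}_{S_e}^2,\qquad \mu(y)=\frac{\chi_e^Ty^0-\chi_e^Ty^1}{2\nu},\\
\Lambda(y)=(-1)^{b_e}\mu(y)+\sum_{c}\sum_{j\in S_e}\xi_{e,c,j}\,(y^c)^{(j)}.
\end{gather*}
Up to known terms and a known factor, the two rows of $e$ return $\Lambda(x^{t,0},0)$ and $\Lambda(0,x^{t,1})$.

While $e$ is not exposed, $\mu(y)^2\le|y|^2/16$ on $V_t\times V_t$. In particular, $\Lambda$ vanishes there whenever $|y|=0$. By the Gram-Schmidt process, the answers are thus equivalent to $\Lambda(y_1),\Lambda(y_2),\ldots$, where the $y_l$ are adaptively chosen and orthonormal for $|\cdot|$. The numbers $\mu_l=\mu(y_l)$ satisfy $\sum_l\mu_l^2\le1/16$, as is seen by taking $y=\sum_l\mu_ly_l$. Given all bits and earlier answers, $\Lambda(y_l)$ is Gaussian with mean $(-1)^{b_e}\mu_l$ and variance one, independently for different switches.

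Given the bits, let the $B_e$ be independent Brownian motions on $[0,1/16]$ with drifts $(-1)^{b_e}$. We obtain the same conditional law by taking $\Lambda(y_l)$ to be $\mu_l^{-1}$ times the increment of $B_e$ over the next unused interval of length $\mu_l^2$. If $\mu_l=0$, we use a fresh standard Gaussian variable. Once $e$ is exposed, we read $b_e$ and draw its further answers from their conditional law.

The likelihood ratio of the two possible laws of $B_e$ depends only on the endpoint. So their total variation distance equals that of $\mathcal N(1/4,1)$ and $\mathcal N(-1/4,1)$, which is less than $1/4$. Both laws are therefore mixtures that give weight $3/4$ to one common law. If $e$ is not marked, we draw $B_e$ from this common law, without reading $b_e$. If it is marked, we read $b_e$ and draw from the other part of the mixture.
\end{proof}

A \emph{chain} consists of the $w$ switches of one stage that act on the same pair of strings. It swaps the pair if the sum of its bits is odd. A chain is \emph{known} if all its switches are known. The next lemma holds uniformly over all subspaces, so it covers adaptive queries.

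\begin{lemma}\label{lm:few}
With probability $1-o(1)$ over the design and the marks, at most $W/20$ chains are known, for every choice of subspaces $V_1,\ldots,V_D$ of dimension at most $2Q$.
\end{lemma}

\begin{proof}
Write $V$ as the column space of $X\in\R^{H^7\times2Q}$, and let $X_S$ consist of the rows in $S$. A triple is not exposed exactly when
\[
\frac{\nu^2}{8}X_S^TX_S-X^T\chi\chi^TX
\]
is positive semidefinite. This is decided by the signs of the $2Q$ nonleading coefficients of its characteristic polynomial, which have degree at most $4Q$ in $X$. There are at most $H^{7H^3}$ possible triples.

By \cite[Theorem 6.2.1]{Mat}, $N_1$ real polynomials of degree at most $d$ in $N_0$ variables, with $N_1\ge N_0\ge2$, have at most $(50dN_1/N_0)^{N_0}$ sign patterns. Hence the family of all triples exposed by $V$ takes at most $\exp(O(QH^{10}\ln H))$ values. Since $DQ\le H$, there are at most $\exp(O(H^{11}\ln H))$ choices of families for all layers together. This list does not depend on the design.

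Fix one choice. By Lemma \ref{lm:exposed}, the switches are known independently, each with probability at most $1/2$. So the chains are known independently, each with probability at most $1/W$. There are at most $DW$ chains. For $k=\lceil W/20\rceil$, at least $k$ of them are known with probability at most $(eD/k)^k\le2^{-k}$. Since $W\ge H^{12}$, a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that the algorithm guesses $z_D$ with probability at most $1/10+o(1)$. Use Lemma \ref{lm:simulation}. Condition on the auxiliary randomness, and on a design and marks for which Lemma \ref{lm:few} holds.

Let $\mathcal F_k$ be the information given by the bits of the switches known at the $k$-th query, and let $\mathcal K_k$ be the set of chains known then. Let $\mathcal F_0$ be trivial and $\mathcal K_0=\emptyset$. The set of switches known at query $k+1$, and hence $\mathcal K_{k+1}$, is determined by $\mathcal F_k$. Given $\mathcal F_k$, the unread bits are independent and uniform. So are the parities of the chains outside $\mathcal K_k$.

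Let $\Omega_k$ be the event that the hidden path uses no chain of $\mathcal K_k$ in the blocks $k+1,\ldots,Q+1$. If $t$ is the last layer of a stage, at or after the end of block $k+1$, then
\begin{equation}\label{eq:uniform}
\P(\Omega_k,\ z_t=z\mid\mathcal F_k)\le1/W,\qquad z\in\{0,1\}^w .
\end{equation}
To see this, condition also on all bits of the first $k$ blocks. Suppose that $l\ge w$ further stages lead to layer $t$. A route through them is a sequence of $l$ decisions to swap or not. A route that avoids $\mathcal K_k$ has probability $2^{-l}$. Each of the $w$ positions occurs among these stages, so exactly $2^{l-w}$ routes end at $z$. This proves \eqref{eq:uniform}.

If $\Omega_k$ holds and $\Omega_{k+1}$ fails, then the path enters a chain of $\mathcal K_{k+1}\setminus\mathcal K_k$ in block $k+2$ or later. Each chain has two entry strings. Since $\Omega_0$ always holds, \eqref{eq:uniform} and Lemma \ref{lm:few} give
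\[
1-\P(\Omega_Q)\le\frac2W\sum_{k<Q}\E|\mathcal K_{k+1}\setminus\mathcal K_k|\le\frac1{10}.
\]
Any guess of $z_D$ is determined by $\mathcal F_Q$. By \eqref{eq:uniform}, the probability that $\Omega_Q$ holds and the guess is correct is at most $1/W$. Removing the conditioning and averaging over the seed, we find that the guess is correct with probability at most $1/10+o(1)$.

On the event of Lemma \ref{lm:values}, every $x$ with $\norm{x-x^*}_\infty<H/4$ identifies $z_D$ through its largest component among the nodes $(D,z)$. An algorithm that reached accuracy $H/5$ with probability at least $1/2$ on every valid problem would thus guess $z_D$ with probability at least $1/2-o(1)$. This is a contradiction.

For the smooth functions, each $\Phi^{(i)}$ differs from the maximum by at most $\tau\ln m=1/100$. The two solutions therefore differ by at most $H/100$, while $G$ is unchanged. Since $1/5+1/100<1/4$, the same argument applies.
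\end{proof}

\end{document}
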